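# A Short Proof of the Impossibility Theorem for Strategyproof RLHF

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider Reinforcement Learning from Human Feedback (RLHF) with $k$ labelers who may misreport their preferences. Kleine Buening, Gan, Mandal and Kwiatkowska showed that every strategyproof algorithm has worst-case suboptimality at least $(k-1)/k$ and approximation ratio at most $1/k$. Their argument reduces to voting and invokes the Gibbard–Satterthwaite theorem and a randomized extension of it. We derive both bounds in a few lines from the definition of strategyproofness, with no external theorem. The proof uses one incentive constraint, that of an almost indifferent labeler, and covers deterministic and randomized algorithms together. The same idea gives the exact worst-case suboptimality.

## 1 Introduction

RLHF trains a policy on comparisons labeled by people. When these people care about the resulting policy, they may choose their labels in order to influence it. One would therefore like an algorithm that is *strategyproof*, so that honest labeling is always optimal, and that also achieves high social welfare.

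Kleine Buening et al. [1] formalized this problem and found the two goals to be incompatible. Their impossibility theorem [1, Theorem 3.5 and Corollary 3.6] bounds the welfare of every strategyproof algorithm, however much data it receives. Their proof turns the algorithm into a voting rule, applies structure theorems for such rules, and builds bad instances for each possible structure.

We show that this machinery can be avoided. Consider a labeler who values only one action. However slight that preference is, honest labeling must maximize the probability of the action. As the preference fades, honest labels become fair coin flips. Hence a strong preference can do no more for the action than coin flips do, and under coin flips some action is unlikely.

The paper contains the following results:

- We prove the impossibility theorem for every number of labelers, every sample size and every randomized algorithm (Theorem 3.2, Corollary 3.3). The whole proof consists of displays (1) and (2) and Appendix A.1.
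- We show that the optimal worst-case suboptimality is exactly $BL$, where $B$ and $L$ bound the reward parameters and the features (Proposition 3.4). This gives the bound $(k-1)/k$ for every normalization under which it is true.
- We give elementary lower bounds for the idealized setting in which labelers report their parameters exactly (Proposition 4.1).

The other theorems of [1] concern one particular algorithm, and we comment on them in Appendix B.

## 2 Related Work

**Strategyproof RLHF.** The model and the theorem are due to Kleine Buening et al. [1]. Their proof uses the Gibbard–Satterthwaite theorem [2, 3] for deterministic algorithms and a theorem of Gibbard [4] for randomized ones. We know of no other proof of their additive bound. Wojtowicz et al. [5] study exactly reported linear preferences and exhibit nonconstant strategyproof mechanisms in that setting.

**Mechanism Design without Money.** The closest earlier argument is that of Fotakis, Tzamos and Zampetakis [6, Theorem A.1]. They give a short proof that truthful voting over $m$ outcomes has approximation ratio at most $1/m$. They observe that an agent who values a single outcome obtains it with a probability that does not depend on the size of the value, and our proof uses this observation too. Their agents all value different outcomes, so with $k$ agents and rewards in $[0,1]$ the optimal average welfare is at most $1/k$. Their instance therefore gives the ratio but not the additive gap $(k-1)/k$. Our additional step is to pass to complete indifference, which lets all labelers value the same action.

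Continuity is known to restrict truthful mechanisms: Ehlers et al. [7] show that a continuity condition forces cardinal mechanisms to be ordinal. Changing agents' types one at a time is also standard; see, e.g., [8, Lemma 2].

## 3 Problem Formulation

We use the model of [1]. For a worst-case lower bound it suffices to consider finite contextual bandits, which are Markov decision processes of horizon one. A policy $\pi$ assigns to each context $s\sim\rho$ a distribution over actions. Given a known feature map $\phi$ with values in $\mathbb R^d$, we write
$$z(\pi)=\mathbb E_{s\sim\rho,\ a\sim\pi(s)}[\phi(s,a)].$$

**Assumption 1 (Linear Rewards).** Labeler $i\in[k]$ has reward function $\langle\theta_i,\phi(s,a)\rangle$, where $\theta_i\in\Theta=\{\theta\in\mathbb R^d:\|\theta\|_2\le B\}$ and $\|\phi(s,a)\|_2\le L$.

The utility of labeler $i$ is thus $J_i(\pi)=\langle\theta_i,z(\pi)\rangle$.

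**Preference Labels.** Each labeler receives $n$ fixed comparisons $(s,a_0,a_1)$. A labeler who uses the parameter $\theta$ labels them independently according to the Bradley–Terry model, preferring $a_0$ with probability
$$\frac{e^{\langle\theta,\phi(s,a_0)\rangle}}{e^{\langle\theta,\phi(s,a_0)\rangle}+e^{\langle\theta,\phi(s,a_1)\rangle}}.$$
Let $P^i_\theta$ be the resulting law of labeler $i$'s labels $o_i\in\{0,1\}^n$. An honest labeler uses $\theta_i$, while a strategic one may use any $\theta_i'\in\Theta$. An algorithm maps $o=(o_1,\dots,o_k)$ to a possibly random policy $\hat\pi(o)$.

**Definition 3.1 (Strategyproofness).** An algorithm is strategyproof if, for all $i$, all $o_{-i}$ and all $\theta_i,\theta_i'\in\Theta$,
$$\mathbb E_{o_i\sim P^i_{\theta_i}}\big[\langle\theta_i,z(\hat\pi(o))\rangle\big]\ \ge\ \mathbb E_{o_i\sim P^i_{\theta_i'}}\big[\langle\theta_i,z(\hat\pi(o))\rangle\big].$$

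**Social Welfare.** Let $\mathcal W(\pi)=\frac1k\sum_iJ_i(\pi)$, and let $\pi^*$ maximize $\mathcal W$. Under honest labeling, the expected suboptimality is $\mathcal W(\pi^*)-\mathbb E\,\mathcal W(\hat\pi)$ and the approximation ratio is $\mathbb E\,\mathcal W(\hat\pi)/\mathcal W(\pi^*)$.

**The Mean Outcome.** When the labelers use $\theta_1,\dots,\theta_k$, the expected feature vector of the output is
$$F(\theta_1,\dots,\theta_k)=\sum_{o\in\{0,1\}^{kn}}\Big(\prod_{i=1}^kP^i_{\theta_i}(o_i)\Big)\,\mathbb E\big[z(\hat\pi(o))\big].\tag{1}$$
This is a finite sum of continuous functions, so $F$ is continuous for every algorithm. If the algorithm is strategyproof, averaging Definition 3.1 over $o_{-i}$ gives
$$\langle\theta_i,F(\theta_i,\theta_{-i})\rangle\ \ge\ \langle\theta_i,F(\theta_i',\theta_{-i})\rangle\qquad\text{for all }i,\ \theta_i,\ \theta_i',\ \theta_{-i}.\tag{2}$$

### 3.1 The Impossibility Theorem

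An additive bound needs a scale. The instances in [1] have unit feature vectors, rewards in $[0,1]$ and parameters of norm about $\sqrt2$. We use the same features and reward range, and need only parameters of norm at most one.

**Theorem 3.2.** *Let $B,L\ge1$. For all $k$ and $n$ and any choice of comparisons, every strategyproof algorithm has worst-case expected suboptimality at least $(k-1)/k$.*

*More precisely, in the bandit with one context and $m$ actions with features $e_1,\dots,e_m$, some profile with rewards in $\{0,1\}$ has $\mathcal W(\pi^*)=1$ and $\mathbb E\,\mathcal W(\hat\pi)\le1/m$.*

*Proof Sketch.* Take the action that is least likely when all labels are coin flips. By (2) and continuity, it becomes no more likely when the labelers switch, one at a time, to valuing that action alone. ∎

The same profile gives the multiplicative bound.

**Corollary 3.3.** *Every strategyproof algorithm has worst-case approximation ratio at most $1/k$.*

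### 3.2 The Exact Cost of Strategyproofness

Letting the preference fade along an arbitrary direction gives a sharp result at every scale.

**Proposition 3.4.** *The mean outcome $F$ of a strategyproof algorithm is constant. The smallest worst-case expected suboptimality of a strategyproof algorithm is exactly $BL$.*

In particular, the lower bound $(k-1)/k$ holds if and only if $BL\ge(k-1)/k$.

## 4 Extension to Exact Reports

Theorem 3.2 is uniform in $n$, so it already rules out convergence to the optimal policy as $n\to\infty$. One can also leave the model of Section 3 and let the labelers announce their parameters without noise. A *strategyproof rule* is then any map $F$ from $\Theta^k$ to $\{z(\pi)\}_\pi$ that satisfies (2). It need not be continuous, but the structure theorems of voting are still unnecessary.

**Proposition 4.1.** *Let $k\ge2$. A strategyproof rule has worst-case suboptimality at least $(k-1)/k$ and worst-case approximation ratio at most $1/k$ in each of the following cases:*

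- **a)** *the rule always selects a single action, and $B=L=1$;*
- **b)** *the rule may randomize, $B=2$ and $L=1$.*

*Proof Sketch.* For a), start from a Condorcet cycle, where $k-1$ labelers prefer some action $b$ to the winner. Concentrating their rewards on $b$ does not change the winner. For b), start from two opposed groups with weak preferences. Neither group can improve its outcome by caring more. ∎

## 5 Discussion

With finitely many Bradley–Terry labels, the impossibility theorem needs no disagreement between labelers: in our hard instance they all have the same reward function. The obstruction is that a labeler with a weak preference would like to exaggerate it. An algorithm can remove this incentive only by making its mean outcome independent of preferences. Positive results must therefore relax exact strategyproofness, restrict the parameter set or change the feedback model.

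For randomized rules with exact reports, which lie outside Definition 3.1, our additive bound uses rewards in $[-2,2]$. We have not determined the best constant in that setting.

## A Proofs

### A.1 Proof of Theorem 3.2 and Corollary 3.3

Since action $a$ has feature vector $e_a$, the coordinate $F_a$ is the probability that $a$ is played. Choose $a$ with $F_a(0,\dots,0)\le1/m$.

Fix $i$ and $\theta_{-i}$, and let $0<t\le1$. Apply (2) with true parameter $te_a$ and misreport $e_a$, and divide by $t$:
$$F_a(e_a,\theta_{-i})\le F_a(te_a,\theta_{-i}).$$
Since $F$ is continuous, letting $t\to0$ gives $F_a(e_a,\theta_{-i})\le F_a(0,\theta_{-i})$. Using this once for each labeler yields
$$F_a(e_a,\dots,e_a)\le F_a(0,\dots,0)\le\frac1m.$$

At the profile $(e_a,\dots,e_a)$, the welfare of a policy is its probability of playing $a$. Hence $\mathcal W(\pi^*)=1$ and $\mathbb E\,\mathcal W(\hat\pi)\le1/m$. For $m=k$, the suboptimality is at least $(k-1)/k$ and the ratio is at most $1/k$. Rescaling the features and parameters gives the same ratio for any $B,L>0$. ∎

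### A.2 Proof of Proposition 3.4

**$F$ is constant.** Fix a profile and a labeler $i$, and put $v=F(\theta_i,\theta_{-i})-F(0,\theta_{-i})$. For small $t>0$ we have $tv\in\Theta$. Then (2), with true parameter $tv$ and misreport $\theta_i$, gives
$$\langle v,\ F(\theta_i,\theta_{-i})-F(tv,\theta_{-i})\rangle\le0.$$
Letting $t\to0$ gives $\|v\|_2^2\le0$. So each parameter can be replaced by $0$ without changing $F$.

**Lower bound.** Take one context and two actions with features $\pm Le_1$. Choose $\theta\in\{\pm Be_1\}$ with $\langle\theta,F\rangle\le0$ and give it to every labeler. Then $\mathcal W(\pi^*)=BL$ and $\mathbb E\,\mathcal W(\hat\pi)\le0$.

**Upper bound.** In any finite contextual bandit, $Z=\{z(\pi)\}_\pi$ is compact and convex. Let $z_0$ be its point of least norm. Every $z\in Z$ satisfies $\langle z_0,z-z_0\rangle\ge0$, so
$$\|z-z_0\|_2^2\le\|z\|_2^2-\|z_0\|_2^2\le L^2.$$
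The algorithm that always returns a fixed policy with feature vector $z_0$ is strategyproof. By Cauchy–Schwarz, its suboptimality is at most $BL$. ∎

### A.3 Proof of Proposition 4.1

**Part a).** We combine Condorcet's cycle with the standard monotonicity argument [9]. Use one context and $k$ actions with features $e_a$, and index both actions and labelers modulo $k$. Give labeler $i$ any parameter that induces the strict ranking $i\succ i+1\succ\dots\succ i-1$. Let $a$ be the selected action and put $b=a-1$. Every labeler $i\ne a$ strictly prefers $b$ to $a$.

Fix $0<\varepsilon<1/2$. One labeler at a time, replace $\theta_a$ by $\varepsilon e_a$ and every other $\theta_i$ by $\varepsilon e_a+(1-\varepsilon)e_b$. The output remains $a$ at each step. Indeed, the new type could obtain $a$ by reporting the old parameter, so the new output is $a$ or, when $i\ne a$, possibly $b$. If it were $b$, the old type would gain by reporting the new parameter.

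In the final profile, $\mathcal W(a)=\varepsilon$ and $\mathcal W(b)=(1-\varepsilon)(k-1)/k$. Letting $\varepsilon\to0$ proves both bounds.

**Part b).** Use one context and two actions with scalar features $\pm1$, so that $F\in[-1,1]$. Split the labelers into two groups, with fractions $p=\lfloor k/2\rfloor/k$ and $q=1-p$. Give the groups parameters $\varepsilon$ and $-\varepsilon$ respectively, where $0<\varepsilon<2p$. Let $c$ be the value of $F$ at this profile.

Raise the first group's parameters to $2$, one at a time. By (2) for the true parameter $\varepsilon$, no step increases $F$. The average parameter is now at least $2p-\varepsilon>0$. So the ratio is at most $c$ and the suboptimality is at least $(2p-\varepsilon)(1-c)$. Symmetrically, lowering the second group to $-2$ instead gives ratio at most $-c$ and suboptimality at least $(2q-\varepsilon)(1+c)$.

One of the two ratios is at most $0$. Averaging the two suboptimality bounds with weights $q$ and $p$ shows that one of them is at least
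$$4pq-2\varepsilon\ \ge\ 1-\frac1{k^2}-2\varepsilon,$$
which exceeds $(k-1)/k$ for small $\varepsilon$. ∎

## B Remarks on Pessimistic Median of MLEs

This appendix is independent of the proofs above. It explains why we do not reprove Theorems 4.1 and 4.2 of [1]: as stated, both have counterexamples.

These theorems assume that $Z=\{z(\pi)\}_\pi$ is a hyperrectangle. Let $\hat\theta_i$ be labeler $i$'s maximum likelihood estimate (MLE). Let $\Sigma_i$ be the average of $xx^\top$ over that labeler's feature differences $x=\phi(s,a_0)-\phi(s,a_1)$, and put
$$C_i=\{\theta:\|\theta-\hat\theta_i\|_{\Sigma_i}\le f\},\qquad f\asymp\sqrt{(d+\log(k/\delta))/n},\qquad\kappa_i=\max_{z\in Z}\|z\|_{\Sigma_i^{-1}}.$$
The algorithm maximizes $\min_{\theta\in\mathscr C}\langle\theta,z\rangle$ over $z\in Z$, where $\mathscr C$ is the set of coordinate-wise medians of one point from each $C_i$. We keep the failure probability $\delta$ fixed.

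**Incentives.** Theorem 4.1 of [1] bounds labeler $i$'s gain from misreporting by $O(\kappa_if)$, with probability $1-\delta$, for any data of the others.

Take $k=3$, one context and four actions with features $(\pm1,\pm1)$. Let $8\mid n$, and give each labeler $n/2$ comparisons with $x=(2,0)$ and $n/2$ with $x=(-2,2)$. Then
$$\|z\|^2_{\Sigma_i^{-1}}=\tfrac12(z_1+z_2)^2+\tfrac12z_2^2.$$
On these two kinds of comparison, let labeler 2 prefer $a_0$ with frequencies $(\frac12,\frac34)$, and labeler 3 with frequencies $(\frac14,\frac34)$. Their MLEs are $(0,c)$ and $(-c,0)$, where $c=\frac12\ln3<1$. Let $\theta_1=(1,1)$. The following hold with probability tending to one as $n\to\infty$.

- If labeler 1 is honest, both median coordinates come from $C_2$, so $\mathscr C=C_2$. The objective $cz_2-f\|z\|_{\Sigma_2^{-1}}$ has the unique maximizer $(-1,1)$, which gives labeler 1 utility $0$.
- If labeler 1 uses $(1,c/2)$, the first coordinate comes from $C_2$ and the second from $C_1$. So $\mathscr C=[-f/\sqrt2,f/\sqrt2]\times I$ for a compact interval $I\subset(0,\infty)$. The unique maximizer is $(0,1)$, which gives utility $1$.

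The gain is therefore $1$, although $\kappa_1f\to0$.

The claimed bound does hold if pessimism is dropped, by the sign argument that [1] uses for exactly known parameters. Set $z_j$ to its largest value if the (lower) median of the MLEs' $j$-th coordinates is nonnegative, and to its smallest value otherwise. Then $z_j$ depends on $\hat\theta_i$ only through $\mathbf 1\{\hat\theta_{ij}\ge0\}$, and is nondecreasing in it. So if $\hat\theta_i$ and $z$ arise from honest labels and $z'$ from any other labels of $i$, then $\langle\hat\theta_i,z'-z\rangle\le0$. Whenever $\theta_i\in C_i$, it follows that
$$\langle\theta_i,z'-z\rangle\le\langle\theta_i-\hat\theta_i,z'-z\rangle\le2\kappa_if.$$

**Welfare.** Take two actions with features $\pm1$, which each labeler compares $n=k^3$ times. The suboptimality bound in Theorem 4.2 of [1] then tends to $0$ as $k\to\infty$. Draw the $\theta_i$ independently, equal to $1$ with probability $1/3$ and to $-1/4$ otherwise. Their average tends to $1/6$. With probability tending to one, more than half of the $C_i$ lie in $(-\infty,0)$, so the algorithm outputs $z=-1$. Its suboptimality thus tends to $1/3$ in probability. A guarantee of this kind needs an additional assumption relating the population median to the mean.
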